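\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}

\newcommand{\OPT}{{\rm OPT}}
\newcommand{\lev}{{\rm lev}}
\newcommand{\col}{{\rm col}}
\newcommand{\proof}{\noindent{\it Proof: }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\claim}[1]{\medskip\noindent{\sc Claim #1: }}
\newcommand{\calP}{{\cal P}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calL}{{\cal L}}

\title{On the Complexity of $k$-Anonymization with One Wide Column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-anonymization problem asks for the fewest cells of a table whose
suppression leaves every row in a group of at least $k$ identical rows. For a
fixed number of columns, it is known to be NP-hard over large alphabets and easy
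over a fixed alphabet. Many tables fall in between: one column, such as a
zipcode, takes many values and the others take few. We study tables with $n$
rows, one column over an unrestricted alphabet and $d$ columns with $s$ symbols
each, where $d$ and $s$ are fixed and $k$ is part of the input. We show that an
optimal solution can be found in time $\tilde O(n^{s^d})$. Assuming the Strong
Exponential Time Hypothesis (SETH), this is asymptotically optimal for $s\geq 3$:
the exponent cannot be lowered below $(1-o(1))s^d$ as $s^d\to\infty$. For $s=2$,
it cannot be lowered below $2^{d-1}-1$. If the $d$ small alphabets have arbitrary
fixed sizes with product $Q$, the best exponent is at most $Q$ and, under SETH,
at least $Q/3-1$. The lower bounds need $k$ to grow with $n$; for fixed $k$, our
algorithm runs in nearly linear time.
\end{abstract}

\section{Introduction}
Removing names from a table of personal records does not protect the people in
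it, since the remaining attributes can often be matched against public data. The
notion of $k$-anonymity~\cite{Swe02} guards against this by requiring each
released row to occur at least $k$ times. In the {\em $k$-anonymization} problem,
this must be achieved by replacing as few cells as possible with the symbol
``$*$''.

Chakaravarthy, Pandit and Sabharwal~\cite{CPS} studied the problem for a constant
number of columns. They proved it NP-hard for three columns over a large
alphabet, and solvable in polynomial time over a fixed alphabet. They justify the
large alphabet by the example of a zipcode column. However, a zipcode accounts
for only one column, and the attributes next to it, such as sex, marital status
or age group, usually have small domains. Neither of their results covers such a
table. So we ask: what is the complexity of $k$-anonymization when just one
column has a large alphabet? We call this column {\em wide} and the others
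{\em narrow}.

{\bf Example: }Figure~\ref{fig:example} shows a table whose first column is the
zipcode. Let $k=2$. The two rows with zipcode $A$ could be made identical at a
cost of $2$, but the other two rows would then cost $4$. It is better to suppress
the zipcode everywhere, at a total cost of $4$. Thus the zipcodes cannot be
handled separately: the rows given up by one zipcode may be needed to hide the
rows of another.

\begin{figure}[h]
\begin{center}
\begin{tabular}{ccc}
\begin{tabular}{|c|c|c|}
\hline $A$&0&0\\ \hline $A$&0&1\\ \hline $B$&0&0\\ \hline $C$&0&1\\ \hline
\end{tabular}
&\qquad\qquad&
\begin{tabular}{|c|c|c|}
\hline $*$&0&0\\ \hline $*$&0&1\\ \hline $*$&0&0\\ \hline $*$&0&1\\ \hline
\end{tabular}\\[8mm]
Input && Optimal solution for $k=2$
\end{tabular}
\end{center}
\caption{A table with one wide column}
\label{fig:example}
\end{figure}

\noindent{\bf Known and New Results: }

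Meyerson and Williams~\cite{MW} proved that the problem is NP-hard, and Blocki
and Williams~\cite{BW} showed that the case $k=2$ is in P. Beretta et
al.~\cite{Beretta} proved APX-hardness for three columns and $k=3$. Liang and
Yuan~\cite{LY} proved NP-hardness for $k$ linear in the number of rows $n$, using
an unbounded number of columns. On the algorithmic side, a table with $m$ columns
over an alphabet $\Sigma$ can be handled by an integer program whose dimension
depends only on $m$ and $|\Sigma|$~\cite{CPS}, or by matching in time
$O(2^{(|\Sigma|+1)^m}kmn^2)$~\cite{Beretta}. Bredereck et al.~\cite{Bredereck}
showed fixed-parameter tractability in the number of distinct rows. All these
running times are exponential in the number of zipcodes. We know of no earlier
work that treats a single wide column.

Fix the alphabet sizes of the $d$ narrow columns and let $Q$ be their product. We
show that the problem can be solved in time $\tilde O(nk^{Q-1})$, which is
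$\tilde O(n^Q)$ (Theorem~\ref{thm:alg}). An exponent of $Q$ may look wasteful,
since without the wide column the exponent does not depend on $Q$ at all. Our
main results say that it is essentially necessary when $k$ is part of the input.
Assuming SETH, the exponent of $n$ must be at least
\begin{itemize}
\item $(1-2/s)Q-1$, if the largest narrow alphabet has size $s\geq 3$
(Theorem~\ref{thm:dense});
\item $Q/2-1$, if all narrow columns are binary (Theorem~\ref{thm:binary});
\item $(1-o(1))Q$ as $Q\to\infty$, if all narrow alphabets have the same size
$s\geq 3$ (Theorem~\ref{thm:tight}).
\end{itemize}
Hence, under SETH, the exponent is always determined up to a constant factor, and
in the last case it is determined asymptotically. For instance, each further
ternary column roughly cubes the optimal running time. The difficulty lies only
in the last $O(k)$ cells: a solution within an additive $O(k)$ of the optimum can
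be found in time $O(n\log n)$ (Theorem~\ref{thm:additive}).

We use several ideas from earlier work. The accounting by base and extra costs,
and the enumeration of open patterns, follow~\cite{CPS}. Dynamic programming over
blocks linked by a few constraints is standard for $n$-fold integer
programs~\cite{nfold}. Our reductions start from the lower bound for Subset Sum
of Abboud et al.~\cite{ABHS}, in the vector form given by Bringmann, D\"urr and
W\k{e}grzycki~\cite{BDW}. For the tight bound we need a sparse version, which we
prove with Behrend's convexity argument~\cite{Behrend}, as used in~\cite{ABHS}.
The main new step is to let the rows of one zipcode carry a single yes/no
decision along a long path through the values of the narrow columns, although
every group that they form suppresses only one column.

\section{Problem Definition}
Fix integers $d\geq 1$ and $s_1,\ldots,s_d\geq 2$. Put $m=d+1$,
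$Y=\mathbb Z_{s_1}\times\cdots\times\mathbb Z_{s_d}$ and $Q=|Y|$. The input is a
list of $n$ rows and an integer $k\leq n$. A row is a pair $(z,y)$, where the
{\em zipcode} $z$ is an arbitrary symbol and the {\em type} $y$ belongs to $Y$.
The rows with a given zipcode form a {\em block}. A row that is alone in its
block is {\em single}.

A {\em pattern} is a vector of length $m$ in which some entries may be $*$. It
{\em matches} a row if the two agree in all other entries. A solution assigns a
matching pattern to each row, so that every pattern is used either not at all or
at least $k$ times. A pattern in use is {\em open}, and its rows form a
{\em cluster}. A row {\em pays} the number of stars in its pattern. The cost of a
solution is the total paid, and $\OPT$ is the least cost. A pattern or cluster is
{\em local} if it keeps the zipcode, and {\em global} otherwise.

Two types are {\em adjacent} if they differ in exactly one column. A {\em line}
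is a set of types obtained by letting one column vary and fixing the others. A
cluster whose rows pay $1$ is of one of two kinds. Either it is global and all
its rows have the same type $y$, in which case we call it {\em the global cluster
of $y$}; or it lies within one block and its types lie on one line.

Let $E=E(s_1,\ldots,s_d)$ be the infimum of all $\gamma$ such that the problem
can be solved in time $O(n^\gamma)$ on a word RAM. We have $E\geq 1$, since the
input must be read. Constants hidden by $O(\cdot)$ may depend on
$s_1,\ldots,s_d$, and $\tilde O(\cdot)$ also hides a power of $\log n$. SETH
\cite{IP} asserts that for every $\epsilon>0$ there is a $q$ such that $q$-SAT on
$\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$.

\section{Hardness Results with One Wide Column}
We reduce from {\em Vector Subset Sum} in a fixed dimension $D$. Its input
consists of nonzero vectors $a_1,\ldots,a_N$ and a target $b$, all in
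$\{0,\ldots,B\}^D$. The question is whether $\sum_{z\in I}a_z=b$ for some set
$I$. We write $|a|$ for the sum of the entries of $a$, and put
\[
M=1+|b|+\sum_{z=1}^N|a_z|=O(NB).
\]

\begin{theorem}[\cite{ABHS}; Theorem 2.1 of \cite{BDW}]
\label{thm:vss}
Assume SETH. For all fixed $D\geq 1$ and $\gamma<D$, Vector Subset Sum in
dimension $D$ cannot be solved in time $N^{O(1)}B^\gamma$.
\end{theorem}

Each reduction below builds tables with $n\leq N^{O(1)}B$ rows, in time
$N^{O(1)}B$. A reduction from dimension $D$ therefore shows that $E\geq D$.

\subsection{A Narrow Column with at Least Three Symbols}
A {\em frame} is a partition of $Y$ into {\em rare} types, {\em sinks},
{\em counters} and one further type $y_0$, together with a rare type $r^*$
adjacent to $y_0$. A {\em route} is a sequence of distinct types
$r_1,c_1,r_2,c_2,\ldots,r_t,c_t$ such that
\begin{itemize}
\item $r_1=r^*$, each $r_i$ is rare and each $c_i$ is a sink;
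\item consecutive terms are adjacent;
\item no two of $r_1,\ldots,r_t$ are adjacent.
\end{itemize}
Let $L_i$ be the line through $r_i$ and $c_i$. The route {\em covers} the
counters that lie on $L_1\cup\cdots\cup L_t$.

\begin{proposition}
\label{prop:route}
Fix a frame. Consider the instances of Vector Subset Sum whose coordinates are
indexed by the counters, and in which the support of each $a_z$ is covered by
some route. These reduce to $k$-anonymization with $n=O(N^3B)$.
\end{proposition}
\proof
Set $k=2(N+1)QM$. The table is built as follows.
\begin{enumerate}
\item For each $z$, take a route $r_1,c_1,\ldots,r_t,c_t$ covering the support of
$a_z$. Assign each counter $y$ in the support to one index $i$ with $y\in L_i$,
and let $\alpha_i$ be the sum of $a_z(y)$ over the counters assigned to $i$. Put
$\rho_1=|a_z|$ and $\rho_i=iM$ for $i\geq 2$. Block $z$ consists of
\begin{enumerate}
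\item $a_z(y)$ rows of type $y$, for each counter $y$;
\item $\rho_i$ rows of type $r_i$, for each $i$;
\item $k-\rho_i-\alpha_i$ rows of type $c_i$, for each $i$.
\end{enumerate}
\item Add the following single rows, each with a fresh zipcode:
\begin{enumerate}
\item $k-b(y)$ rows of each counter type $y$;
\item $k$ rows of each sink type;
\item $k/2$ rows of type $r^*$ and $k/2$ rows of type $y_0$.
\end{enumerate}
\end{enumerate}
Block $z$ has exactly $tk$ rows, and $\rho_{i+1}\geq\rho_i+\alpha_i$ for all
$i<t$. In total, $n=O(Nk)=O(N^3B)$.

No row occurs $k$ times, so every row pays at least $1$. A rare type has at most
$NQM+k/2<k$ rows in the whole table, and $y_0$ also has fewer than $k$. These
types therefore have no global cluster of their own. In particular, the rows of
2(c) pay at least $2$. Give these rows a {\em base cost} of $2$, and all other
rows a base cost of $1$. The {\em extra cost} of a solution is its cost minus the
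total base cost $n+k$.

\claim{1} If $\sum_{z\in I}a_z=b$, then there is a solution of extra cost $|b|$.

\proof
For $z\notin I$, form one cluster for each $i$ from the rows of block $z$ whose
type is $r_i$, $c_i$ or a counter assigned to $i$. It has exactly $k$ rows, and
its types lie on $L_i$.

For $z\in I$ and $i<t$, combine the rows of types $c_i$ and $r_{i+1}$ in block
$z$. These types are adjacent, and there are
$k-\rho_i-\alpha_i+\rho_{i+1}\geq k$ such rows. Put the block's rows of type
$r^*$ into one cluster with the rows of 2(c), where each pays $2$.

All remaining rows have a sink or counter type, and we put each in the global
cluster of its type. A sink has $k$ single rows, and a counter $y$ receives
$k-b(y)+\sum_{z\in I}a_z(y)=k$ rows. So the solution is feasible. Only the rows
of type $r^*$ in the blocks $z\in I$ exceed their base cost. Each does so by $1$,
and their number is $\sum_{z\in I}|a_z|=|b|$.
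\qed

\claim{2} If there is a solution of extra cost at most $|b|$, then
$\sum_{z\in I}a_z=b$ for some $I$.

\proof
Since $|b|<M$, any set of at least $M$ rows contains one that pays exactly its
base cost. Let $I$ be the set of those $z$ for which all rows of type $r^*$ in
block $z$ pay at least $2$. The bound on the extra cost gives
\begin{equation}
\label{eq:budget}
\sum_{z\in I}|a_z|\leq |b|.
\end{equation}

Let $z\notin I$. For each $i$, some row of type $r_i$ in block $z$ pays $1$. This
holds for $i=1$ by the definition of $I$, and for $i\geq 2$ because
$\rho_i\geq M$. As $r_i$ is rare, this row is in a local cluster whose types lie
on a line. No line contains two of the $r_i$, so we obtain $t$ different clusters
inside block $z$. They use up all its $tk$ rows. Hence block $z$ contributes
nothing to any global cluster.

A counter $y$ has $k-b(y)\geq M$ single rows, so one of them pays $1$. The global
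cluster of $y$ thus exists, and it needs at least $b(y)$ rows that are not
single. These come from blocks in $I$, so $\sum_{z\in I}a_z(y)\geq b(y)$ for
every $y$. By (\ref{eq:budget}), all these inequalities are equalities.
\qed

The two claims show that the instance has a solution if and only if
$\OPT\leq n+k+|b|$.
\qed

\begin{theorem}
\label{thm:dense}
Assume SETH. If $s=\max_j s_j\geq 3$, then $E\geq(1-2/s)Q-1$.
\end{theorem}
\proof
Say $s_1=s$, and write $Y=\mathbb Z_s\times W$ and $t=|W|=Q/s$. List $W$ as
$w_1,\ldots,w_t$ with consecutive terms adjacent, for example by the reflected
Gray code. (If $d=1$, then $W$ is one point.) Represent the entries of column $j$
by $0,\ldots,s_j-1$, and let $h(w)$ be the sum of the entries of $w$ modulo $s$.
Adjacent points of $W$ have different values of $h$, because no alphabet is
larger than $s$.

Put $r_i=(h(w_i),w_i)$ for all $i$, and $c_i=(h(w_{i+1}),w_i)$ for $i<t$. Let
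$c_t$ be any point of $\mathbb Z_s\times\{w_t\}$ other than $r_t$, and let $y_0$
be a third point of $\mathbb Z_s\times\{w_1\}$. Declare the $r_i$ rare, the $c_i$
sinks, and the remaining $Q-2t-1$ types counters. Put $r^*=r_1$.

Consecutive terms of $r_1,c_1,\ldots,r_t,c_t$ are adjacent. For $i\neq j$, either
$w_i$ and $w_j$ differ in two columns, or they are adjacent and
$h(w_i)\neq h(w_j)$. So $r_i$ and $r_j$ are not adjacent, and the sequence is a
route. Its lines $L_i=\mathbb Z_s\times\{w_i\}$ cover every counter. Now apply
Proposition~\ref{prop:route} and Theorem~\ref{thm:vss} with $D=Q-2t-1$.
\qed

\subsection{Binary Narrow Columns}
A binary line has no room for a counter next to a rare type and a sink. We
therefore let the types $c_i$ serve as counters themselves, and we close the
route into a cycle. The cycle has many chords, and these allow unwanted
clusterings of a block. We exclude them by adding a large tag to the number of
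rows of each rare type.

\begin{theorem}
\label{thm:binary}
Assume SETH. If $s_1=\cdots=s_d=2$, then $E\geq 2^{d-1}-1$. The same lower bound
holds for finding a solution of cost less than $\OPT+k$.
\end{theorem}
\proof
We may assume $d\geq 2$. Let $t=2^{d-1}$, and let $r_1,c_1,\ldots,r_t,c_t$ be a
Hamiltonian cycle of the cube $Y$. Indices lie in $\{1,\ldots,t\}$, and $t+1$
means $1$. Since the cube is bipartite, every line consists of one $r_i$ and one
$c_j$.

Take an instance of Vector Subset Sum in dimension $t-1$. We build one table for
each $h\in\{0,\ldots,N\}$, which tests for a solution with $|I|=h$. Let
$p_{z,i}=a_z(1)+\cdots+a_z(i-1)$. Then define $a_z(t)=-|a_z|$ and $b(t)=-|b|$,
where $|a_z|$ and $|b|$ keep their original values. Now
$p_{z,j+1}-p_{z,j}=a_z(j)$ for every $j$, including $j=t$. Put
\[
\tau_i=M(N+1)^i,\qquad \rho_{z,i}=\tau_i+p_{z,i},\qquad
\beta_j=(N-h)\tau_j+h\tau_{j+1}+\sum_z p_{z,j}+b(j).
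\]
Each $\beta_j$ is positive, and
\begin{equation}
\label{eq:total}
\sum_j\beta_j=\sum_{z,i}\rho_{z,i}.
\end{equation}
Set $k=1+\sum_{z,i}(\rho_{z,i}+1)$. The table is built as follows.
\begin{enumerate}
\item For each $z$ and $i$, block $z$ has $\rho_{z,i}+1$ rows of type $r_i$ and
$k-1$ rows of type $c_i$.
\item For each $j$, there are $k-\beta_j\geq 1$ single rows of type $c_j$.
\end{enumerate}
Then $n=O(Nk)\leq N^{O(1)}B$. The types $r_1,\ldots,r_t$ together have only $k-1$
rows. No row occurs $k$ times, so $\OPT\geq n$.

\claim{3} If $\sum_{z\in I}a_z=b$ and $|I|=h$, then $\OPT=n$.

\proof
Let $\pi_z(j)=j+1$ for $z\in I$, and $\pi_z(j)=j$ for $z\notin I$. In block $z$,
combine all rows of type $r_{\pi_z(j)}$ with enough rows of type $c_j$ to reach
size $k$. This leaves $\rho_{z,\pi_z(j)}$ rows of type $c_j$. Over all blocks,
the number left is
\[
(N-h)\tau_j+h\tau_{j+1}+\sum_z p_{z,j}+\sum_{z\in I}a_z(j)=\beta_j .
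\]
With the single rows they form the global cluster of $c_j$. Every row pays $1$.
\qed

\claim{4} If $\OPT=n$, then $\sum_{z\in I}a_z=b$ for some $I$.

\proof
Take a solution in which every row pays $1$. All rows of type $r_i$ lie in local
clusters, and no cluster contains two of the types $r_i$. Block $z$ has fewer
than $(t+1)k$ rows. So it has exactly $t$ local clusters, one containing all its
rows of type $r_i$ for each $i$. Two of these cannot use the same type $c_j$,
since together they would have fewer than $2k$ rows. There is thus a permutation
$\pi_z$ such that $c_j$ is clustered with $r_{\pi_z(j)}$ in block $z$. At most
$\rho_{z,\pi_z(j)}$ rows of type $c_j$ are left over.

The single rows force the global cluster of $c_j$ to exist, and so
$\sum_z\rho_{z,\pi_z(j)}\geq\beta_j$. By (\ref{eq:total}), equality holds for
every $j$. We rewrite this as
\[
\sum_z\tau_{\pi_z(j)}-(N-h)\tau_j-h\tau_{j+1}
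= b(j)-\sum_z\big(p_{z,\pi_z(j)}-p_{z,j}\big).
\]
The left side is a multiple of $M$, and the right side has absolute value less
than $M$. Hence both are zero. Dividing the left side by $M$ and comparing digits
in base $N+1$, we find that $\pi_z(j)\in\{j,j+1\}$ for all $z$ and $j$. Such a
permutation is either the identity or the cyclic shift. Let $I$ be the set of $z$
for which it is the shift. The vanishing of the right side says that
$b(j)=\sum_{z\in I}a_z(j)$.
\qed

Theorem~\ref{thm:vss} now gives $E\geq t-1$. Finally, a solution of cost more
than $n$ has a cluster whose rows all pay at least $2$, so its cost is at least
$n+k$. Any solution of cost less than $\OPT+k$ therefore reveals whether
$\OPT=n$.
\qed

\subsection{An Asymptotically Tight Bound}
In Theorem~\ref{thm:dense}, a single route covers all counters, and this takes up
a $2/s$ fraction of the types. To do better, we first show that it is enough to
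cover a bounded number of counters at a time. We then build a frame in which
almost every type is a counter.

\begin{proposition}
\label{prop:sparse}
Assume SETH. For every $\epsilon\in(0,1)$ there is an integer $\Delta$ with the
following property. For all fixed $D\geq 4$ and $\gamma<(1-\epsilon)(D-3)$,
Vector Subset Sum in dimension $D$ cannot be solved in time $N^{O(1)}B^\gamma$,
even if every $a_z$ has at most $\Delta$ nonzero entries.
\end{proposition}
\proof
Choose $q$ so that $q$-SAT has no $O(2^{(1-\epsilon)\nu})$ time algorithm, and
let $\Delta=q+3$. Suppose that there is an algorithm with running time
$O(N^cB^\gamma)$, where $c\geq 1$ and $0\leq\gamma<(1-\epsilon)(D-3)$. Let
$g\geq q$ be a constant and $L$ a constant power of two, both to be chosen below.

Split the $\nu$ variables of a formula into $G=(D-3)g$ groups. Pad each group to
$\ell\log_2L$ variables, where $\ell=\lceil\nu/(G\log_2L)\rceil$. An assignment
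to a group is then a vector in $\{0,\ldots,L-1\}^\ell$. We create
$J=G+\binom Gq$ classes of items.
\begin{enumerate}
\item For each group $i$, there is one item for each assignment $x_i$ to it.
\item For each set $A$ of $q$ groups, there is one item for each assignment
$(x_{A,i})_{i\in A}$ that satisfies all clauses whose variables lie in these
groups.
\end{enumerate}
Each group belongs to $\lambda=\binom{G-1}{q-1}$ of the sets $A$.

The first two coordinates force the choice of exactly one item from each class.
Number the classes from $0$ to $J-1$. An item of class $j$ has entries $1$ and
$2^j$, and the targets are $J$ and $2^J-1$. This works because $J$ powers of two
can add up to a number with $J$ ones in binary only if they are distinct.

The other coordinates express the equations
\begin{eqnarray}
\sum_{A\ni i}x_{A,i}+\lambda\big((L-1){\bf 1}-x_i\big)&=&\lambda(L-1){\bf 1}
\qquad\mbox{for each group $i$},\label{eq:mean}\\
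\sum_i\Big(\sum_{A\ni i}\|x_{A,i}\|^2+\lambda\big(\ell L^2-\|x_i\|^2\big)\Big)
&=&G\lambda\ell L^2,\label{eq:squares}
\end{eqnarray}
where $\|\cdot\|$ is the Euclidean norm. Each item contributes its own terms,
which are nonnegative. Equation (\ref{eq:squares}) takes one coordinate. Each of
the remaining $D-3$ coordinates holds (\ref{eq:mean}) for $g$ groups, as $g\ell$
digits in base $2\lambda L$. With one item from each class, there are no carries.
An item involves at most $q$ groups, so it has at most $q+3$ nonzero entries.

A satisfying assignment gives a solution of these equations. Conversely,
(\ref{eq:mean}) says that $\sum_{A\ni i}x_{A,i}=\lambda x_i$. Together with
(\ref{eq:squares}), this gives
\[
\sum_i\sum_{A\ni i}\|x_{A,i}-x_i\|^2
=\sum_i\Big(\sum_{A\ni i}\|x_{A,i}\|^2-\lambda\|x_i\|^2\Big)=0.
\]
So all chosen items agree with the assignment $(x_i)$. Every clause lies within
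some set $A$, and is therefore satisfied.

We have $N=O(2^{q\nu/G})$ and $B=O(2^{(1+\eta)\nu/(D-3)})$, where
$\eta=\log(2\lambda)/\log L$. Choose first $g$ and then $L$ so large that
$cq/G+\gamma(1+\eta)/(D-3)<1-\epsilon$. The formula is then decided in time
$O(2^{(1-\epsilon)\nu})$, a contradiction.
\qed

\begin{proposition}
\label{prop:frame}
Fix $s\geq 3$, $\Delta\geq 1$ and $\epsilon\in(0,1)$. For all large $d$, the set
$Y=\mathbb Z_s^d$ has a frame with at least $(1-\epsilon)Q$ counters in which
every set of at most $\Delta$ counters is covered by a route.
\end{proposition}
\proof
The {\em level} $\lev(x)$ of a point $x\in\mathbb Z_s^\ell$ is the sum of its
entries modulo $s$. Adjacent points have different levels. Call a path
{\em $j$-alternating} if exactly one of any two consecutive points has level $j$.

\claim{5} Fix $f$. If $\ell$ is large, then for every $j$, any two points of
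$\mathbb Z_s^\ell$ are joined by a $j$-alternating path that avoids any given set
of at most $f$ other points.

\proof
Consider the adjacency graph on the points of levels $j$ and $j+1$. It is
$\ell$-regular. It is connected, because the differences of unit vectors generate
the group of points of level $0$. It is vertex-transitive, by translations of
level $0$ and a reflection $x\mapsto p-x$ with $\lev(p)=2j+1$. A connected
$\ell$-regular vertex-transitive graph with $\ell\geq 2$ has vertex connectivity
at least $2(\ell+1)/3$, by the theorem of Mader and Watkins
\cite[Theorem~3.4.2]{GR}. So the graph stays connected when $f$ points are
deleted. Every point of another level has $\ell>f$ neighbours of level $j$,
through which it can be joined to this graph.
\qed

{\em The frame.} Write $Y=X\times W$, where $X=\mathbb Z_s^{\lfloor d/2\rfloor}$
and $W=\mathbb Z_s^{\lceil d/2\rceil}$. Greedily choose $\Delta s^2$ pairwise
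non-adjacent points of $W$, called {\em hubs}. Give each hub $h$ a colour
$\col(h)\in\mathbb Z_s$. We can do this so that there are $\Delta$ hubs for each
combination of level and colour.

Make each point $u\in X$ a {\em post} independently with probability
$\delta=\epsilon/4$, and give it an independent uniform colour
$\col(u)\in\mathbb Z_s$. Call $x\in X$ {\em good} if it is not a post and, for
every colour $j$, at least $4\Delta+1$ lines through $x$ contain both a post of
colour $j$ and a post of another colour. The $\lfloor d/2\rfloor$ lines through
$x$ meet only in $x$, and each has $s-1\geq 2$ further points. Given that $x$ is
not a post, each line thus qualifies for $j$ independently, with probability at
least $(\delta/s)^2$. So the probability that $x$ is good tends to $1-\delta$ as
$d\to\infty$. Fix a choice with at least $(1-2\delta)|X|$ good points.

The role of a type $(x,v)\in X\times W$ is determined as follows.
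\begin{itemize}
\item If $v$ is a hub, the type is rare when $\lev(x)=\col(v)$.
\item If $v$ is not a hub and $x$ is a post, the type is rare when
$\lev(v)=\col(x)$.
\item If $v$ is not a hub and $x$ is good, the type is a counter. We make one
exception, and set aside one such type as $y_0=(x_0,v_0)$.
\item All other types are sinks.
\end{itemize}
There are at least $(1-2\delta)|X|(|W|-\Delta s^2)-1\geq(1-\epsilon)Q$ counters
when $d$ is large. Fix posts $u_0,u_0'$ on a common line through $x_0$ with
$\col(u_0)=\lev(v_0)\neq\col(u_0')$. The type $r^*=(u_0,v_0)$ is rare and
adjacent to $y_0$.

{\em The routes.} Let counters $(x_1,v_1),\ldots,(x_p,v_p)$ be given, with
$p\leq\Delta$. For $i=1,\ldots,p$ in turn, select posts $u_i,u_i'$ on a common
line through $x_i$ such that
\[
\col(u_i)=\lev(v_i)\neq\col(u_i'),
\]
and such that neither is equal or adjacent to a post of an earlier pair
(including $u_0,u_0'$). To see that this is possible, let $u$ be an earlier post,
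so $u\neq x_i$. Suppose that $u$ is equal or adjacent to a point other than $x_i$
on a line through $x_i$. Then $u$ differs from $x_i$ in the direction of that
line, and in at most one other column. So each of the at most $2\Delta$ earlier
posts excludes at most two of the $4\Delta+1$ available lines.

Next, choose distinct hubs $h_1,\ldots,h_p$ with
\[
\lev(h_i)\notin\{\col(u_{i-1}'),\col(u_i)\}
\quad\mbox{and}\quad
\col(h_i)\notin\{\lev(u_{i-1}'),\lev(u_i)\}.
\]
They exist because $s\geq 3$. The route starts with the rare type $(u_0,v_0)$ and
the sink $(u_0',v_0)$. For $i=1,\ldots,p$, it continues as follows, using
Claim~5.
\begin{enumerate}
\item Inside $\{u_{i-1}'\}\times W$, go from $v_{i-1}$ to $h_i$ along a
$\col(u_{i-1}')$-alternating path that avoids the other hubs.
\item Inside $X\times\{h_i\}$, go from $u_{i-1}'$ to $u_i$ along a
$\col(h_i)$-alternating path that avoids the other selected posts.
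\item Inside $\{u_i\}\times W$, go from $h_i$ to $v_i$ along a
$\col(u_i)$-alternating path that avoids the other hubs.
\item Step from the rare type $(u_i,v_i)$ to the sink $(u_i',v_i)$.
\end{enumerate}
By the choice of $h_i$, the junctions $(u_{i-1}',h_i)$ and $(u_i,h_i)$ are sinks,
and neither has the distinguished level of a path that ends there. Hence rare
types and sinks alternate along the whole sequence. The selected posts are
distinct and so are the selected hubs. By the avoidance conditions, no type is
repeated. The line of step 4 contains the counter $(x_i,v_i)$.

It remains to check that no two rare types of the sequence are adjacent. They are
of two kinds. The first kind is $(u,v)$, where $u$ is a selected post, $v$ is not
a hub and $\lev(v)=\col(u)$. The second kind is $(x,h)$, where $h$ is a hub, $x$
is not a selected post and $\lev(x)=\col(h)$.
\begin{itemize}
\item Types of different kinds differ in both $X$ and $W$, so they are not
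adjacent.
\item Two types of the first kind with the same post have equal levels. If they
have different posts and are adjacent, then they share $v$ and their posts are
adjacent. The posts then form a pair $u_i,u_i'$, and both have colour $\lev(v)$,
which is impossible.
\item Two types of the second kind with the same hub have equal levels. Different
hubs differ in at least two columns.
\end{itemize}
So the sequence is a route.
\qed

\begin{theorem}
\label{thm:tight}
Assume SETH. For every $\epsilon>0$ there is a $Q_0$ such that the following
holds. If $s_1=\cdots=s_d=s\geq 3$ and $s^d\geq Q_0$, then
$E\geq(1-\epsilon)s^d$.
\end{theorem}
\proof
We may assume $\epsilon<1$. Put $\epsilon'=\epsilon/3$. If $s\geq 2/\epsilon'$,
Theorem~\ref{thm:dense} gives $E\geq(1-\epsilon')Q-1$. Only finitely many values
of $s$ remain, and for these a large $Q_0$ forces $d$ to be large. Take $\Delta$
from Proposition~\ref{prop:sparse} and a frame from Proposition~\ref{prop:frame},
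both for $\epsilon'$. Proposition~\ref{prop:route} applies to all instances whose
vectors have at most $\Delta$ nonzero entries. Therefore
$E\geq(1-\epsilon')((1-\epsilon')Q-3)$. Both bounds are at least $(1-\epsilon)Q$
when $Q$ is large.
\qed

\section{Algorithms: the Narrow Alphabets are Fixed}
The blocks interact only through the rows that they give to global clusters. We
keep track of these rows by dynamic programming. A direct implementation would
spend time $k^{2Q}$ on each block. To match the lower bounds, we reduce this to
$\tilde O(k^Q)$ by range searching.

\begin{theorem}
\label{thm:alg}
For fixed $s_1,\ldots,s_d$, an optimal solution can be found in time
$O(nk^{Q-1}\log^c n)$, where $c$ depends only on $s_1,\ldots,s_d$. In particular,
$E\leq Q$.
\end{theorem}
\proof
Let $\calP$ be the set of patterns over the narrow columns alone; its size is a
constant. Write $|p|$ for the number of stars in $p\in\calP$. We try every set
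$\calG\subseteq\calP$, and find the best solution whose open global patterns are
exactly the $(*,p)$ with $p\in\calG$. Let $\phi(y)$ be the least value of $1+|p|$
over the $p\in\calG$ that match $y$, or $\infty$ if there is none.

In such a solution, mark exactly $k$ rows of each global cluster as
{\em reserved}. Any other row of a global cluster may be moved to the cheapest
open global pattern that matches it, where it pays $\phi(y)$. The numbers of
reserved rows of the various types form a vector $e$ in the box
$\Omega=\{0,\ldots,k|\calP|\}^Y$, which has $O(k^Q)$ points. Let $g(e)$ be the
least cost of distributing $e(y)$ rows of each type $y$ over the open global
patterns, with exactly $k$ rows for each pattern. Put $g(e)=\infty$ if this
cannot be done. This is a transportation problem of constant size.

Sort the rows by zipcode. Each block with at least $k$ rows forms a {\em unit}.
All remaining rows form one more unit, in which no local pattern is allowed.
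There are $U\leq n/k+1$ units. Suppose that a unit has $w(y)$ rows of type $y$,
reserves $x(y)\geq 0$ of them, and opens the local patterns in
$\calL\subseteq\calP$. The least cost $f_\calL(w,k,x)$ of its unreserved rows is
the value of the program
\begin{eqnarray*}
\min\ \sum_{y,p}|p|\,\xi_{y,p}+\sum_y\phi(y)\,\zeta_y&&\\
\mbox{subject to:}\qquad
\sum_p\xi_{y,p}+\zeta_y=w(y)-x(y)&&\mbox{for all }y\in Y,\\
\sum_y\xi_{y,p}\geq k&&\mbox{for all }p\in\calL,\\
\xi,\zeta\geq 0.&&
\end{eqnarray*}
There is a variable $\xi_{y,p}$ whenever $p\in\calL$ matches $y$, and a variable
$\zeta_y$ whenever $\phi(y)<\infty$. This is again a transportation problem, so
the linear program has an integral optimum when its data are integers. We put
$f_\calL=\infty$ if the program is infeasible or $x$ has a negative entry.

Let $w_j$ be the vector of counts of unit $j$. Let $F_j(e)$ be the least cost of
the unreserved rows in the first $j$ units, given that these units reserve $e$ in
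total. Then $F_0(0)=0$, all other values of $F_0$ are infinite, and
\begin{equation}
\label{eq:dp}
F_j(e)=\min_{\calL}\ \min_{e'\in\Omega}\ \big(F_{j-1}(e')+f_\calL(w_j,k,e-e')\big).
\end{equation}
For the unit of small blocks, only $\calL=\emptyset$ is allowed. The best cost
for $\calG$ is $\min_e(F_U(e)+g(e))$.

\claim{6} Given $F_{j-1}$, all values of $F_j$ can be computed in time
$O(k^Q\log^c n)$.

\proof
Fix $\calL$. The set of all $(w,k,x,\theta)$ with $\theta\geq f_\calL(w,k,x)$ is
a projection of a rational polyhedral cone, and this cone does not depend on the
input table. Hence $f_\calL$ is finite exactly on a fixed polyhedral cone, and
there it is the maximum of finitely many fixed linear forms. Divide this domain
into pieces according to which form attains the maximum. Each piece is defined by
a constant number of fixed linear inequalities $\mu_i(w,k,x)\geq 0$, and on it
$f_\calL$ equals one linear form $\psi$. It suffices to evaluate (\ref{eq:dp})
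for each piece separately.

By linearity, $(w_j,k,e-e')$ lies in the piece exactly when
\[
\mu_i(0,0,e')\leq\mu_i(w_j,k,e)\qquad\mbox{for all }i.
\]
Represent each $e'\in\Omega$ by the point $(\mu_i(0,0,e'))_i$, with weight
$F_{j-1}(e')-\psi(0,0,e')$. The value needed for $e$ is $\psi(w_j,k,e)$ plus the
least weight of a point in the orthant above. In fixed dimension, a range tree on
$K$ weighted points answers $K$ such queries in total time $K\log^{O(1)}K$,
including its construction~\cite{Bentley,GBT}. Here $K=|\Omega|=O(k^Q)$.
\qed

There are $O(n/k)$ units and a constant number of sets $\calG$, which gives the
stated running time. An optimal solution is recovered by storing the minimizers.
\qed

All the work above goes into filling a constant number of global clusters. If we
may spend $O(k)$ more cells, it can be skipped. By Theorem~\ref{thm:binary}, for
many binary narrow columns the error in the next result cannot be brought below
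$k$, assuming SETH.

\begin{theorem}
\label{thm:additive}
For fixed $s_1,\ldots,s_d$, a solution of cost at most $\OPT+(Q+2)mk$ can be
found in time $O(n\log n)$.
\end{theorem}
\proof
Relax the problem by allowing global clusters of any size. Every row outside a
local cluster may then suppress just its zipcode, and the units become
independent. Each is solved by trying all $\calL$ in the program above, with
$x=0$ and $\phi\equiv 1$. The resulting cost is at most $\OPT$.

Fewer than $Qk$ rows now lie in clusters of size less than $k$. Suppress these
rows completely. If their number is between $1$ and $k-1$, then there is another
cluster, because $n\geq k$. Suppress that cluster completely if it has fewer than
$2k$ rows, and otherwise suppress $k$ of its rows completely. The result is
feasible. At most $(Q+2)k$ rows have changed, and each pays at most $m$.
\qed

\section{Open Problems}
For binary narrow columns we have only shown that $2^{d-1}-1\leq E\leq 2^d$, the
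lower bound being under SETH. The factor of two arises because the cube is
bipartite: in our construction, all counters have the same parity. It would be
interesting to find the correct constant. For unequal alphabets,
Theorem~\ref{thm:dense} is asymptotically tight when the largest narrow alphabet
grows, but we have not extended Theorem~\ref{thm:tight} to arbitrary mixtures of
small alphabets. With a single narrow column of $s$ symbols, our bounds are $s-3$
and $s$, and the exact exponent is open. Finally, Theorem~\ref{thm:additive}
gives a ratio close to $1$ only when $\OPT$ is much larger than $k$. Is there an
approximation scheme for all instances with running time
$f(Q,\epsilon)\,n^{O(1)}$?

\end{document}
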